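\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\newcommand{\Gr}[1]{\mathsf{#1}}
\newcommand{\set}[1]{\mathcal{#1}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\KK}{\mathbb{K}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\CK}[2]{\overline{\mathsf{K}_q(#1,#2)}}
\newcommand{\CS}[2]{\overline{\mathsf{S}_q(#1,#2)}}

\title{\bf The Shannon Capacity of the Complements\\ of $q$-Kneser Graphs in Large Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The vertices of the complement of a $q$-Kneser graph are the $k$-dimensional subspaces of $\F_q^n$, and its independent sets are the partial spreads. Its Shannon capacity is at most $\tau=(q^n-1)/(q^k-1)$, with equality if $k \mid n$. We ask how much of the loss caused by $k \nmid n$ survives block coding. For fixed $q$ and $k$, we prove that the capacity is $\tau-O(1/n)$ as $n\to\infty$. More precisely, if $k\nmid n$, $n\ge 12k^3$, and $d\le n/(4k^2)$, then the $d$th root of the independence number of the $d$th strong power falls short of $\tau$ by an amount of order $1/d$, with constants depending only on $q$ and $k$. We then consider the $q$-analogue of the Kneser graph in which every subspace comes with a complementary subspace. The complement of that graph has capacity exactly $n/k$ whenever the reduced denominator $k_0$ of $n/k$ is coprime to $q$ and $n/k\ge 32k_0^2$. This yields connected vertex-transitive graphs whose capacity is a rational number with any prescribed denominator greater than~1, and is therefore not attained at any finite strong power.
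\end{abstract}

\section{Introduction}\label{section:introduction}

In zero-error communication, a channel is described by a graph whose edges join the pairs of inputs that can produce a common output. The Shannon capacity $\Theta(\Gr{G})$ of this graph \cite{Shannon56} is the growth rate, per channel use, of the number of messages that can be told apart with certainty. The standard upper bounds are the fractional independence number, the Lov\'{a}sz $\vartheta$-function \cite{Lovasz79}, and the Haemers bound together with its fractional version \cite{Haemers79,BukhC19}. Codes that meet one of them are known for rather few natural families of graphs.

The Kneser graphs form one such family \cite{Lovasz79}, and Lavi and Sason \cite{LaviS26} recently added the $q$-Kneser graphs $\Gr{K}_q(n,k)$; see also \cite{Sason26} for lexicographic products involving these graphs. In both cases a code of length~1 is optimal, whatever the residue of $n$ modulo $k$. The complement $\CK{n}{k}$ behaves differently. It is the confusion graph of the channel whose input is a $k$-dimensional subspace of $\F_q^n$ and whose output is one nonzero vector of that subspace, an extreme case of the operator channel of network coding \cite{KoetterK08}. Its codes of length~1 are the partial spreads, and they meet the upper bound
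\begin{align}\label{eq:tau}
\tau=\tau_q(n,k) \triangleq \frac{q^n-1}{q^k-1}
\end{align}
only if $k \mid n$. If $n$ leaves the remainder $r \ge 1$ modulo $k$, then the deficit can be larger than $q^r-1$, however large $n$ is \cite{Beutelspacher75,NastaseS17}. This suggests the question studied here: {\em does the divisibility obstruction persist in the Shannon capacity?} For $k \nmid n$, we are not aware of an earlier lower bound on the capacity of $\CK{n}{k}$ other than the size of a partial spread.

The closest precedent is the limit theorem of Bohman \cite{Bohman03,Bohman05}, by which $\frac{n}{2}-\Theta(\Gr{C}_n) \to 0$ for cycles. It builds on cube packings of Baumert et al.\ \cite{Baumert71}, and it was extended to all fraction graphs by Buys, Polak, and Zuiddam \cite{BuysPZ25}. The capacity of a fraction graph exceeds its independence number by less than~1. A deficit larger than~1 therefore cannot be recovered by finding a fraction graph as an induced subgraph.

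The question is also related to the unattainability of the capacity at finite powers. Disconnected graphs with this property are due to Guo and Watanabe \cite{GuoW90}, and connected ones, including an infinite family of tadpole graphs, to Lavi and Sason \cite{LaviS26}. The latter paper asks whether a capacity can be a non-integer rational number. Chen et al.\ \cite{ChenCLMZ26} answered this affirmatively by using the disjoint union of a Kneser graph and its complement, and they also classified the sets of lengths at which a capacity can be attained. We are not aware of a vertex-transitive graph in the literature whose capacity is shown to be unattained.

The results and the structure of the paper are as follows.
\begin{itemize}
\item Section~\ref{section:preliminaries} fixes notation and collects the required facts on capacities and spreads.
\item Section~\ref{section:tails} gives a general lower bound for the strong powers of an intersection graph. It applies to set systems that contain a certain configuration with several long tails.
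\item Section~\ref{section:q-kneser} builds such a configuration from subspaces. It shows that if $k \nmid n$ and $n\ge 12k^3$, then
\begin{align*}
\tau-\frac{4k^2q^{12k^2}}{n}\le\Theta\bigl(\CK{n}{k}\bigr)\le\tau .
\end{align*}
Thus, for fixed $q$ and $k$, the whole deficit of the partial spreads is recovered as $n\to\infty$. The deficit at each length $d\le\lceil n/(4k^2)\rceil$ is also determined, up to a factor depending only on $q$ and $k$.
\item Section~\ref{section:split} treats the split $q$-Kneser graphs, whose vertices are pairs of complementary subspaces. Here the obstruction disappears in finite dimension: the capacity of the complement is exactly $n/k$, provided that the reduced denominator $k_0$ of $n/k$ is coprime to $q$ and $n/k\ge 32k_0^2$.
\item Section~\ref{section:unattained} deduces that every non-integer rational number $x$ with reduced denominator $k_0$ and $x\ge 32k_0^2$ is the capacity of a connected vertex-transitive graph. It also gives a vertex-transitive graph on 12 vertices whose capacity is unattained.
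\item Section~\ref{section:outlook} lists questions that are left open.
\end{itemize}

\section{Preliminaries}\label{section:preliminaries}

\subsection{The Shannon capacity of graphs}

All graphs are finite and simple. We write $[n]=\{1,\ldots,n\}$, and $\Z_p$ denotes the ring of integers modulo $p$, where $p$ need not be prime. Two vertices are {\em separated} if they are distinct and nonadjacent. Two vertices of a strong product $\Gr{G}_1\boxtimes\cdots\boxtimes\Gr{G}_d$ are separated if and only if they are separated in some coordinate. The $d$th strong power of $\Gr{G}$ is $\Gr{G}^d$, with $\Gr{G}^0=\Gr{K}_1$. The disjoint union is denoted by $+$, and $c\Gr{G}$ is the disjoint union of $c$ copies of $\Gr{G}$. The strong product distributes over the disjoint union. The independence number $\alpha$ is additive under disjoint unions and supermultiplicative under strong products.

\begin{definition}[Shannon capacity]
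The Shannon capacity of $\Gr{G}$ is
\begin{align}
\Theta(\Gr{G})\triangleq\sup_{d\in\N}\sqrt[d]{\alpha(\Gr{G}^d)} .
\end{align}
It is attained at length $d$ if $\alpha(\Gr{G}^d)=\Theta(\Gr{G})^d$, and it is unattained if no $d\in\N$ has this property.
\end{definition}

We write $\Gr{G}\le\Gr{H}$ if some map from the vertices of $\Gr{G}$ to those of $\Gr{H}$ takes separated pairs to separated pairs. Applying the map in every coordinate shows that $\alpha(\Gr{G}^d)\le\alpha(\Gr{H}^d)$ for all $d$.

\subsection{Intersection graphs and tilings}

\begin{definition}[Tileable sets]
Let $\Omega$ be a finite set, let $\kappa\in\N$, and let $\set{B}$ be a nonempty family of $\kappa$-subsets of $\Omega$, called blocks. The intersection graph $\Gr{G}(\set{B})$ has the vertex set $\set{B}$, and two distinct blocks are adjacent if they intersect. A tiling of a subset of $\Omega$ is a partition of that subset into blocks. A subset that has a tiling is tileable; this includes the empty set.
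\end{definition}

An independent set in $\Gr{G}(\set{B})^d$ is the same as a family of pairwise disjoint boxes $B_1\times\cdots\times B_d\subseteq\Omega^d$ with $B_i\in\set{B}$. The next bound is standard (cf.\ \cite{Hales73}).

\begin{lemma}\label{lemma:packing}
Let $\Gr{G}=\Gr{G}(\set{B})$ and $d\in\N$. Then,
\begin{align}\label{eq:packing}
\alpha(\Gr{G}^d)\le\alpha(\Gr{G})\left(\frac{|\Omega|}{\kappa}\right)^{d-1}\le\left(\frac{|\Omega|}{\kappa}\right)^{d}.
\end{align}
\end{lemma}
\begin{proof}
Take a family of pairwise disjoint boxes and fix $x_2,\ldots,x_d\in\Omega$. The boxes with $x_i\in B_i$ for all $i\ge2$ have pairwise disjoint first factors, so there are at most $\alpha(\Gr{G})$ of them. Summing over $(x_2,\ldots,x_d)$ counts each box $\kappa^{d-1}$ times, which gives the first inequality. The second holds since $\kappa\,\alpha(\Gr{G})\le|\Omega|$.
\end{proof}

\subsection{Spreads and \texorpdfstring{$q$}{q}-Kneser graphs}

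Let $q$ be a prime power. A {\em point} of a vector space over $\F_q$ is a one-dimensional subspace, and a space of dimension $m$ has $[m]_q\triangleq(q^m-1)/(q-1)$ points. In set operations, a subspace is identified with its set of points. In particular, two subspaces are called disjoint if they share only the zero vector.

\begin{definition}[$q$-Kneser graphs and spreads]
The vertices of $\Gr{K}_q(n,k)$ are the $k$-dimensional subspaces, or $k$-subspaces, of $\F_q^n$, and its edges join disjoint subspaces. A partial $k$-spread is a family of pairwise disjoint $k$-subspaces. It is a $k$-spread of a space $Y$ if its union is $Y$.
\end{definition}

Thus $\CK{n}{k}$ is the intersection graph of the $k$-subspaces, with $|\Omega|=[n]_q$, $\kappa=[k]_q$, and $|\Omega|/\kappa=\tau$. For sets of points, tileability always refers to these blocks. The first item of the next lemma is classical, and the other two come from the construction of Beutelspacher \cite{Beutelspacher75}.

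\begin{lemma}\label{lemma:spreads}
Let $Y,R,U$ be subspaces with $\dim R\ge k$ and $\dim U=k$.
\begin{enumerate}
\item[(a)] If $k\mid\dim Y$, then $Y$ has a $k$-spread, and every $k$-subspace of $Y$ belongs to some $k$-spread of $Y$.
\item[(b)] If $U$ and $R$ are disjoint, then $(U\oplus R)\setminus R$ has a tiling that includes $U$.
\item[(c)] If $R\subseteq Y$ and $k\mid\dim Y-\dim R$, then $Y\setminus R$ is tileable.
\end{enumerate}
\end{lemma}
\begin{proof}
For (a), regard $Y$ as a vector space over $\F_{q^k}$ and take its one-dimensional subspaces. The second assertion follows since $\mathrm{GL}(Y)$ is transitive on the $k$-subspaces.

For (b), identify $R$ with the field of order $q^{\dim R}$, and choose an injective linear map $\iota\colon U\to R$. The $k$-subspaces $U_\lambda=\{u+\lambda\,\iota(u):u\in U\}$, for $\lambda\in R$, are disjoint from $R$, and $U_0=U$. A vector $u+x$ with $0\ne u\in U$ and $x\in R$ lies in exactly one of them.

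For (c), take a $k$-spread of a complement of $R$ in $Y$, and apply (b) to each of its members.
\end{proof}

\section{A lower bound for set systems with long tails}\label{section:tails}

Throughout this section, $\set{B}$ is a family of $\kappa$-subsets of $\Omega$. The configuration below has a head and $t$ tails of different lengths, and all the tails end in a common set. Every link of a tail can be tiled together with either of its two neighbors, in the spirit of the absorbers used in design theory (see, e.g., \cite{KeevashSS22}).

\begin{definition}[Tailed partitions]\label{definition:tailed}
Let $t\ge2$ and $b\ge1$ be integers, and let $\ell_a=ab$ for $a\in[t]$. A $(t,b)$-tailed partition of $\Omega$ consists of pairwise disjoint sets
\begin{align*}
\Omega_0,\qquad R_*,\qquad R_{a,i}\ \ (a\in[t],\ 0\le i<\ell_a),\qquad L_{a,i}\ \ (a\in[t],\ 1\le i\le\ell_a)
\end{align*}
whose union is $\Omega$, such that, with the convention $R_{a,\ell_a}\triangleq R_*$,
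\begin{enumerate}
\item[(T1)] the head $R_{1,0}\cup\cdots\cup R_{t,0}$ is tileable,
\item[(T2)] $L_{a,i}\cup R_{a,i-1}$ and $L_{a,i}\cup R_{a,i}$ are tileable for all $a\in[t]$ and $i\in[\ell_a]$,
\item[(T3)] $\Omega_0$ is tileable.
\end{enumerate}
\end{definition}

\begin{example}
Let $\set{B}$ be the edge set of a cycle of length $6b+1$. Then its vertex set has a $(2,b)$-tailed partition in which $\Omega_0$ is empty and all other parts are singletons. The head is an edge, and the two tails leave it in opposite directions.
\end{example}

Let $p\triangleq bt+1$, and for $j\in\Z_p$ let $I_j\triangleq\{j,j+1,\ldots,j+t-1\}\subseteq\Z_p$. The lengths $\ell_a$ are chosen so that, when the tails are wound around $\Z_p$, their ends fall on $t$ consecutive residues.

\begin{lemma}\label{lemma:winding}
If $\Omega$ has a $(t,b)$-tailed partition, then there is a map $\varphi\colon\Omega\to\Z_p$ such that $\varphi^{-1}(I_j)$ is tileable for every $j\in\Z_p$.
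\end{lemma}
\begin{proof}
Let $\varphi$ be constant on each part, with the following values modulo $p$. The last column lists the residues $j$ for which the part lies in $\varphi^{-1}(I_j)$. The $t$ residues in each row are distinct, since $t<p$.
\begin{align*}
\begin{array}{l|c|l}
\text{part}&\varphi&j\\ \hline
R_{a,i}\ \ (0\le i<\ell_a)&it+t-1&it,\ it+1,\ \ldots,\ it+t-1\\
L_{a,i}\ \ (1\le i\le\ell_a)&it&(i-1)t+1,\ \ldots,\ it\\
R_*&-1&-t,\ \ldots,\ -1\\
\Omega_0&0&-t+1,\ \ldots,\ 0
\end{array}
\end{align*}
Given $j$, select the following tileable sets, where all congruences are modulo $p$:
\begin{itemize}
\item the head, if $j\equiv0$;
\item $L_{a,i}\cup R_{a,i}$, whenever $j\equiv it$;
\item $L_{a,i}\cup R_{a,i-1}$, whenever $j\equiv(i-1)t+u$ for some $u\in[t-1]$;
\item $\Omega_0$, if $0\in I_j$.
\end{itemize}
We claim that each part lies in exactly one selected set if $j$ appears in its row, and in none otherwise. This is immediate for $\Omega_0$ and for $L_{a,i}$. A part $R_{a,i}$ with $i<\ell_a$ is selected together with $L_{a,i}$ (or within the head, if $i=0$) when $j\equiv it$, and together with $L_{a,i+1}$ when $j\equiv it+u$ with $u\in[t-1]$. Finally, $R_*$ is selected together with $L_{a,\ell_a}$ when
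\begin{align}
j\equiv\ell_at=abt\equiv-a ,
\end{align}
and $a$ ranges over $[t]$. This proves the claim, so the selected sets partition $\varphi^{-1}(I_j)$.
\end{proof}

The following cube packing is due to Baumert et al.\ \cite[Theorem~3]{Baumert71} for $t=2$. For general $t$, see \cite[Section~1.5]{BuysPZ25} and the references there. We include a short proof.

\begin{lemma}\label{lemma:cubes}
If $t^d\mid p-1$, then there is a set $\set{C}\subseteq\Z_p^d$ of size $p^{d-1}(p-1)/t^d$ such that the cubes $I_{x_1}\times\cdots\times I_{x_d}$, for $\mathbf{x}\in\set{C}$, are pairwise disjoint.
\end{lemma}
\begin{proof}
Let $\sigma(\mathbf{x})\in\{0,\ldots,p-1\}$ be the residue of $\sum_i t^{i-1}x_i$, and let $\set{C}$ consist of all $\mathbf{x}$ with $\sigma(\mathbf{x})\in\{0,t^d,2t^d,\ldots,p-1-t^d\}$. Every value of $\sigma$ is taken $p^{d-1}$ times, which gives the size of $\set{C}$. Suppose that $\mathbf{x}+\mathbf{u}=\mathbf{x}'+\mathbf{u}'$, where $\mathbf{x},\mathbf{x}'\in\set{C}$ and $\mathbf{u},\mathbf{u}'\in\{0,\ldots,t-1\}^d$. The integers $\sigma(\mathbf{x})+\sigma(\mathbf{u})$ and $\sigma(\mathbf{x}')+\sigma(\mathbf{u}')$ are congruent modulo $p$ and lie between $0$ and $p-2$, so they are equal. Reducing modulo $t^d$ gives $\sigma(\mathbf{u})=\sigma(\mathbf{u}')$. By the uniqueness of base-$t$ expansions, $\mathbf{u}=\mathbf{u}'$, and hence $\mathbf{x}=\mathbf{x}'$.
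\end{proof}

\begin{theorem}\label{theorem:tails}
If $\Omega$ has a $(t,b)$-tailed partition, and $d\in\N$ satisfies $t^{d-1}\mid b$, then
\begin{align}\label{eq:tails}
\alpha\bigl(\Gr{G}(\set{B})^d\bigr)\ge\frac{bt}{bt+1}\left(\frac{|\Omega|}{\kappa}\right)^d .
\end{align}
\end{theorem}
\begin{proof}
Let $\varphi$ and $\set{C}$ be given by Lemmas~\ref{lemma:winding} and~\ref{lemma:cubes}. Fix a tiling of each set $\varphi^{-1}(I_j)$, and let $w_j$ be its number of blocks. Every element of $\Omega$ lies in $t$ of these sets, so $\sum_jw_j=t|\Omega|/\kappa$.

For each $\mathbf{z}\in\Z_p^d$, the sets $\varphi^{-1}(I_{x_1})\times\cdots\times\varphi^{-1}(I_{x_d})$ with $\mathbf{x}\in\mathbf{z}+\set{C}$ are pairwise disjoint. The set indexed by $\mathbf{x}$ is partitioned into $w_{x_1}\cdots w_{x_d}$ boxes. Hence,
\begin{align}
\alpha\bigl(\Gr{G}(\set{B})^d\bigr)\ge\sum_{\mathbf{x}\in\mathbf{z}+\set{C}}w_{x_1}\cdots w_{x_d}.
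\end{align}
The average of the right-hand side over $\mathbf{z}\in\Z_p^d$ is
\begin{align}
|\set{C}|\left(\frac{t|\Omega|}{p\kappa}\right)^d=\frac{p-1}{p}\left(\frac{|\Omega|}{\kappa}\right)^d ,
\end{align}
which proves \eqref{eq:tails}.
\end{proof}

The factor $bt/(bt+1)$ in \eqref{eq:tails} occurs only once. In a Cartesian product of $d$ codes of length~1, the corresponding loss occurs $d$ times.

\section{The Shannon capacity of the complements of \texorpdfstring{$q$}{q}-Kneser graphs}\label{section:q-kneser}

In this section, $k\ge2$, $n>2k$, and $k\nmid n$. We construct a tailed partition of the points of $\F_q^n$ in which $t$ is bounded in terms of $q$ and $k$, while $b$ is of order $q^n$. Let $r\in[k-1]$ be the remainder of $n$ modulo $k$, and define
\begin{align}\label{eq:parameters}
h=k+r,\qquad n_1=\frac{n-h}{k},\qquad Q=q^k,\qquad t=\frac{[hk]_q}{[h]_q},\qquad y=[h+2k]_Q .
\end{align}
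Note that $k<h<2k$, and that $t\ge2$ is the size of an $h$-spread of a space of dimension $hk$. Let $\KK=\F_Q$, and write
\begin{align}
\F_q^n=V'\oplus R_*,\qquad V'=\KK^{n_1},\qquad\dim R_*=h .
\end{align}
Subspaces and dimensions are over $\F_q$ unless $\KK$ is mentioned. A {\em $\KK$-point} is a one-dimensional $\KK$-subspace of $V'$.

For a subspace $X\subseteq V'$, let $\widehat{X}$ be its $\KK$-span. Call $X$ {\em free} if $\dim_{\KK}\widehat{X}=\dim X$, that is, if every basis of $X$ is linearly independent over $\KK$. Subspaces of a free subspace are free, and
\begin{align}\label{eq:free}
\text{disjoint subspaces of a free subspace have disjoint $\KK$-spans.}
\end{align}

\begin{lemma}\label{lemma:extension}
Every family $\set{U}$ of $k$-subspaces of $V'$ with pairwise disjoint $\KK$-spans is contained in a $k$-spread of $V'$.
\end{lemma}
\begin{proof}
For $U\in\set{U}$, the dimension of $\widehat{U}$ is divisible by $k$. By Lemma~\ref{lemma:spreads}(a), $\widehat{U}$ has a $k$-spread that includes $U$. The points of $V'$ outside all the spaces $\widehat{U}$ are partitioned by $\KK$-points, and each $\KK$-point is a $k$-subspace.
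\end{proof}

\begin{lemma}\label{lemma:greedy}
Let $Z\subseteq V'$ be a union of fewer than $[n_1]_Q/y$ $\KK$-points, let $R$ be a free $h$-subspace with $\widehat{R}\subseteq Z$, and let $g\in\{2k,h+2k\}$. Then there is a free $g$-subspace $X\supseteq R$ such that $\widehat{X}\cap Z=\widehat{R}$.
\end{lemma}
\begin{proof}
The assumptions give $[n_1]_Q>y$, so $h<g<n_1$. Choose uniformly at random a $\KK$-subspace of $\KK$-dimension $g$ that contains $\widehat{R}$. By symmetry, it contains a given $\KK$-point outside $\widehat{R}$ with probability
\begin{align}
\frac{[g]_Q-[h]_Q}{[n_1]_Q-[h]_Q}\le\frac{[g]_Q}{[n_1]_Q}\le\frac{y}{[n_1]_Q}.
\end{align}
By the union bound, some choice meets $Z$ only in $\widehat{R}$. Extend a basis of $R$ to a $\KK$-basis of that choice, and let $X$ be the $\F_q$-span of this basis.
\end{proof}

\begin{lemma}\label{lemma:construction}
Let $b\in\N$ satisfy
\begin{align}\label{eq:room}
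\bigl([hk]_Q+bt^2y\bigr)\,y<[n_1]_Q .
\end{align}
Then the set of points of $\F_q^n$ has a $(t,b)$-tailed partition.
\end{lemma}
\begin{proof}
{\em Construction.} By \eqref{eq:room}, $n_1>hk$. Choose a free subspace $S\subseteq V'$ of dimension $hk$, and let $R_{1,0},\ldots,R_{t,0}$ be an $h$-spread of $S$.

Go through the pairs $(a,i)$, with $a\in[t]$ and $i\in[\ell_a]$, in lexicographic order. There are $bt(t+1)/2\le bt^2$ such pairs. At step $(a,i)$, let $Z$ be the union of $\widehat{S}$ and the spaces $\widehat{X}_{a',i'}$ from the earlier steps. It contains at most $[hk]_Q+bt^2y$ $\KK$-points. By \eqref{eq:room} and Lemma~\ref{lemma:greedy}, there is a free subspace $X_{a,i}\supseteq R_{a,i-1}$ such that
\begin{align}\label{eq:new}
\widehat{X}_{a,i}\cap Z=\widehat{R}_{a,i-1},\qquad
\dim X_{a,i}=\begin{cases}h+2k,&i<\ell_a,\\ 2k,&i=\ell_a.\end{cases}
\end{align}
If $i<\ell_a$, let $Y_{a,i}=X_{a,i}$, and choose an $h$-subspace $R_{a,i}\subseteq X_{a,i}$ disjoint from $R_{a,i-1}$; this is possible since $h<2k$. If $i=\ell_a$, let $Y_{a,i}=X_{a,i}\oplus R_*$ and $R_{a,i}=R_*$. In both cases, $Y_{a,i}$ has dimension $h+2k$ and contains the disjoint $h$-subspaces $R_{a,i-1}$ and $R_{a,i}$. Define
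\begin{align}
L_{a,i}=Y_{a,i}\setminus(R_{a,i-1}\cup R_{a,i}),
\end{align}
and let $\Omega_0$ be the set of points that lie in no $Y_{a,i}$.

The head is $S$, so (T1) holds by Lemma~\ref{lemma:spreads}(a). The two sets in (T2) are $Y_{a,i}\setminus R_{a,i}$ and $Y_{a,i}\setminus R_{a,i-1}$, and they are tileable by Lemma~\ref{lemma:spreads}(c). It remains to prove that the parts are pairwise disjoint and that (T3) holds.

{\em Disjointness.} Define subsets of $V'$ by
\begin{align*}
D_{a,i}&=X_{a,i}\setminus R_{a,i},& E_{a,i}&=\widehat{X}_{a,i}\setminus\widehat{R}_{a,i}&&(i<\ell_a),\\
D_{a,\ell_a}&=X_{a,\ell_a},& E_{a,\ell_a}&=\widehat{X}_{a,\ell_a}.
\end{align*}
By \eqref{eq:free}, the spaces $\widehat{R}_{a,0}$ are pairwise disjoint subsets of $\widehat{S}$. By \eqref{eq:new}, the set $\widehat{X}_{a,i}\setminus\widehat{R}_{a,i-1}$, which is added at step $(a,i)$, avoids $\widehat{S}$ and everything added earlier. If $i<\ell_a$, then this set contains $\widehat{R}_{a,i}$, again by \eqref{eq:free}. It follows that all the sets $\widehat{R}_{a,i-1}$ and $E_{a,i}\setminus\widehat{R}_{a,i-1}$, for $a\in[t]$ and $i\in[\ell_a]$, are pairwise disjoint. Hence, so are the sets $E_{a,i}$.

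Each $D_{a,i}$ is tileable by Lemma~\ref{lemma:spreads}. Fix a tiling of each, and let $\set{U}$ be the family of all the blocks used. By \eqref{eq:free}, the $\KK$-spans of the blocks that tile $D_{a,i}$ are pairwise disjoint and lie in $E_{a,i}$. Therefore the members of $\set{U}$ have pairwise disjoint $\KK$-spans, and the sets $D_{a,i}$ are pairwise disjoint.

Let $\pi$ be the projection onto $V'$ along $R_*$, regarded as a map from the points outside $R_*$ to the points of $V'$. Then,
\begin{align}\label{eq:pieces}
L_{a,i}\cup R_{a,i-1}=\begin{cases}D_{a,i},&i<\ell_a,\\ \pi^{-1}(D_{a,i}),&i=\ell_a.\end{cases}
\end{align}
The sets in \eqref{eq:pieces} avoid $R_*$, and their images $D_{a,i}$ under $\pi$ are pairwise disjoint. Thus all the parts are pairwise disjoint, and $\Omega_0$ is the complement of the union of $R_*$ and the sets in \eqref{eq:pieces}.

{\em The remaining points.} By Lemma~\ref{lemma:extension}, $\set{U}$ extends to a $k$-spread $\set{S}$ of $V'$. The sets $\pi^{-1}(U)=(U\oplus R_*)\setminus R_*$, for $U\in\set{S}$, partition the points outside $R_*$. By \eqref{eq:pieces}, the set $\Omega_0\cap\pi^{-1}(U)$ is
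\begin{itemize}
\item empty, if $U\subseteq D_{a,\ell_a}$ for some $a$;
\item equal to $\pi^{-1}(U)\setminus U$, if $U\subseteq D_{a,i}$ for some $a$ and $i<\ell_a$;
\item equal to $\pi^{-1}(U)$, if $U\notin\set{U}$.
\end{itemize}
In each case it is tileable, by Lemma~\ref{lemma:spreads}(b). This proves (T3).
\end{proof}

We can now prove the main result of this section.

\begin{theorem}\label{theorem:q-kneser}
Let $q$ be a prime power, let $k\ge2$, and let $n\ge12k^3$ leave the remainder $r\ne0$ modulo $k$. Let $\Gr{G}=\CK{n}{k}$, and let $\tau$ be given by \eqref{eq:tau}. Then, for every integer $1\le d\le\lceil n/(4k^2)\rceil$,
\begin{align}\label{eq:finite length}
\frac{q^r-1}{q^k-1}\cdot\frac1d\;\le\;\tau-\sqrt[d]{\alpha(\Gr{G}^d)}\;\le\;\frac{q^{12k^2}}{d},
\end{align}
and the left inequality holds for all $d\in\N$. Furthermore,
\begin{align}\label{eq:capacity}
\tau-\frac{4k^2q^{12k^2}}{n}\le\Theta(\Gr{G})\le\tau .
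\end{align}
\end{theorem}
\begin{proof}
Since $q^k-1$ divides $q^n-q^r$, the fractional part of $\tau$ is $\delta=(q^r-1)/(q^k-1)$. Thus $\alpha(\Gr{G})\le\tau-\delta$, and Lemma~\ref{lemma:packing} gives, for all $d\in\N$,
\begin{align}
\sqrt[d]{\alpha(\Gr{G}^d)}\le\tau\Bigl(1-\frac{\delta}{\tau}\Bigr)^{1/d}\le\tau-\frac{\delta}{d}.
\end{align}
This proves the left inequality in \eqref{eq:finite length} and the right inequality in \eqref{eq:capacity}.

For the other direction, \eqref{eq:parameters} and the inequality $h\le2k-1$ give
\begin{align}\label{eq:estimates}
\begin{aligned}
t&<2q^{h(k-1)}\le q^{2k^2-3k+2},&\qquad y&<q^{4k^2-k},\\
[hk]_Q&<q^{2k^3-k^2},& [n_1]_Q&\ge q^{n-h-k}\ge2q^{n-3k}.
\end{aligned}
\end{align}
Let $d\le\lceil n/(4k^2)\rceil$. Since $t\le q^{2k^2}$ and $n\ge24k^2$, we have $t^{d-1}\le q^{n/2}\le q^{n-12k^2}$. Let $b$ be the largest multiple of $t^{d-1}$ that does not exceed $q^{n-12k^2}$. Then $b\ge\frac12q^{n-12k^2}$, so
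\begin{align}\label{eq:bt}
bt\ge q^{n-12k^2}\ge\tau\,q^{-12k^2}.
\end{align}
By \eqref{eq:estimates} and the assumption on $n$,
\begin{align}
bt^2y^2<q^{n-8k+4}\le q^{n-3k},\qquad [hk]_Q\,y<q^{2k^3+3k^2-k}\le q^{n-3k},
\end{align}
so \eqref{eq:room} holds. Lemma~\ref{lemma:construction}, Theorem~\ref{theorem:tails}, and \eqref{eq:bt} now yield
\begin{align}
\sqrt[d]{\alpha(\Gr{G}^d)}\ge\tau\Bigl(1+\frac1{bt}\Bigr)^{-1/d}\ge\tau-\frac{\tau}{d\,bt}\ge\tau-\frac{q^{12k^2}}{d}.
\end{align}
This completes the proof of \eqref{eq:finite length}. The choice $d=\lceil n/(4k^2)\rceil$ gives the left inequality in \eqref{eq:capacity}.
\end{proof}

If $k\mid n$, then a $k$-spread shows that the capacity equals $\tau$. We therefore obtain an analogue of Bohman's limit theorem.

\begin{corollary}\label{corollary:limit}
For every prime power $q$ and every $k\in\N$,
\begin{align}
\lim_{n\to\infty}\left(\frac{q^n-1}{q^k-1}-\Theta\bigl(\CK{n}{k}\bigr)\right)=0 .
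\end{align}
\end{corollary}

The gain over codes of length~1 can be evaluated whenever the largest size of a partial spread is known.

\begin{corollary}\label{corollary:gain}
Fix $q$, $k$, and $r\in[k-1]$ such that $k>[r]_q$. As $n\to\infty$ with $n\equiv r\pmod k$,
\begin{align}
\Theta\bigl(\CK{n}{k}\bigr)-\alpha\bigl(\CK{n}{k}\bigr)\longrightarrow\frac{q^k(q^r-1)}{q^k-1}.
\end{align}
\end{corollary}
\begin{proof}
N\u{a}stase and Sissokho \cite{NastaseS17} proved that if $n>k>[r]_q$, where $r$ is the remainder of $n$ modulo $k$, then a largest partial $k$-spread of $\F_q^n$ has $\frac{q^n-q^{k+r}}{q^k-1}+1$ members. Subtract this from $\tau$, and apply Corollary~\ref{corollary:limit}.
\end{proof}

\begin{example}
For $k=2$, the graph $\CK{n}{2}$ is the Grassmann graph on the lines of a projective space, which is strongly regular. As $n\to\infty$ through odd values, the difference between its capacity and its independence number tends to $q^2/(q+1)$.
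\end{example}

\begin{remark}
The constants in Theorem~\ref{theorem:q-kneser} are not optimized, and \eqref{eq:capacity} improves on a partial spread only when $n$ is very large in terms of $q$ and $k$. The use of long codes, however, cannot be avoided. Under the assumptions of the theorem, comparing \eqref{eq:finite length} with \eqref{eq:capacity} shows that the capacity is not attained at any length $d<\frac{q^r-1}{q^k-1}\cdot\frac{n}{4k^2q^{12k^2}}$.
\end{remark}

\section{The Shannon capacity of the complements of split \texorpdfstring{$q$}{q}-Kneser graphs}\label{section:split}

A subset of $[n]$ determines its complement, whereas a subspace has many complements. This leads to a second $q$-analogue of the Kneser graph.

\begin{definition}[Split $q$-Kneser graphs]
Let $1\le k\le n$. The vertices of $\Gr{S}_q(n,k)$ are the pairs of subspaces $(U,W)$ with $\F_q^n=U\oplus W$ and $\dim U=k$. Two vertices $(U,W)$ and $(U',W')$ are adjacent if $U\subseteq W'$ and $U'\subseteq W$.
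\end{definition}

We identify $(U,W)$ with the idempotent matrix whose image is $U$ and whose kernel is $W$. Two idempotents $P,P'$ of rank $k$ are then separated in $\CS{n}{k}$ if and only if they are {\em orthogonal}, meaning that $PP'=P'P=0$. The diagonal idempotents induce the classical Kneser graph in $\Gr{S}_q(n,k)$. Up to a choice of bases, the graphs $\CS{n}{k}$ are the universal graphs for the fractional Haemers bound \cite{BukhC19}; for $k=1$, see \cite{Peeters96}. The next lemma is the corresponding instance of that bound.

\begin{lemma}\label{lemma:rank}
For all $d\in\N$, $\alpha\bigl(\CS{n}{k}^{\,d}\bigr)\le(n/k)^d$. Moreover, $\alpha\bigl(\CS{n}{k}\bigr)=\lfloor n/k\rfloor$.
\end{lemma}
\begin{proof}
The words $(P_1,\ldots,P_d)$ of an independent set give pairwise orthogonal idempotents $P_1\otimes\cdots\otimes P_d$ of rank $k^d$. Their images form a direct sum in a space of dimension $n^d$, which proves the upper bound. Diagonal idempotents with disjoint supports give an independent set of size $\lfloor n/k\rfloor$.
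\end{proof}

To meet this bound when $k\nmid n$, we use a modulo-$k$ version, over $\F_q$, of the parity proofs of the Kochen--Specker theorem \cite{CabelloEG96}.

\begin{definition}[Balanced lists of frames]
A frame in dimension $m$ is a set of $m$ pairwise orthogonal $m\times m$ idempotents of rank~1 over $\F_q$. A list of frames, with repetitions allowed, is $k$-balanced if the number of frames in the list that contain any given idempotent is divisible by $k$.
\end{definition}

Repeating one frame $k$ times gives a $k$-balanced list. We need lists whose length is not divisible by $k$. Their existence is dual to the nonexistence of certain $\Z_k$-valued measures on idempotents, a type of problem studied over the reals in \cite{NavaraP04}.

\begin{lemma}\label{lemma:balanced}
Let $k\ge2$ be coprime to $q$. Let $m=k$ if $k\ge3$, and let $m=4$ if $k=2$. For every integer $n$, there is a $k$-balanced list of $n_0$ frames in dimension $m$, where
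\begin{align}\label{eq:n0}
n_0\equiv n\pmod k,\qquad 0\le n_0\le(k-1)\bigl(16m(k-1)+1\bigr).
\end{align}
\end{lemma}
\begin{proof}
Consider the free $\Z_k$-module whose basis consists of a symbol $\omega$ and a symbol $\langle P\rangle$ for every $m\times m$ idempotent $P$ of rank~1. For a frame $\set{F}$, let
\begin{align}
z(\set{F})=\omega+\sum_{P\in\set{F}}\langle P\rangle .
\end{align}
Say that an element has {\em cost at most $c$} if it is a $\Z_k$-linear combination of at most $c$ elements of the form $z(\set{F})$. It suffices to prove that $\omega$ has cost at most $16m(k-1)+1$. Indeed, we can then write $n\omega=\sum c_{\set{F}}\,z(\set{F})$, using at most this many distinct frames and integers $0\le c_{\set{F}}\le k-1$. By comparing coefficients, the list with $c_{\set{F}}$ copies of each $\set{F}$ is $k$-balanced and satisfies \eqref{eq:n0}.

For a vector $u\in\F_q^m$ and a linear functional $f$ with $f(u)=1$, let $\langle u,f\rangle$ be the symbol of the idempotent $x\mapsto f(x)u$. A basis together with its dual basis defines a frame in this way.

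{\em Step 1.} Let $f(u)=1$, and let $g,g'$ be linearly independent functionals that vanish at $u$. We claim that
\begin{align}\label{eq:second difference}
\langle u,f+g+g'\rangle-\langle u,f+g\rangle-\langle u,f+g'\rangle+\langle u,f\rangle
\end{align}
has cost at most~4. Extend $f,g,g'$ to a basis of the dual space by functionals $f_4,\ldots,f_m$ that vanish at $u$. Its dual basis has the form $u,v,v',v_4,\ldots,v_m$. For $\lambda,\mu\in\{0,1\}$, the bases
\begin{align*}
(u,\ v-\lambda u,\ v'-\mu u,\ v_4,\ldots,v_m),\qquad(f+\lambda g+\mu g',\ g,\ g',\ f_4,\ldots,f_m)
\end{align*}
are dual to each other, and they define a frame $\set{F}_{\lambda\mu}$. Its second member does not depend on $\mu$, its third member does not depend on $\lambda$, and its later members depend on neither. Hence, \eqref{eq:second difference} equals $z(\set{F}_{11})-z(\set{F}_{10})-z(\set{F}_{01})+z(\set{F}_{00})$.

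{\em Step 2.} Let $f(u)=f'(u)=1$. We claim that $\langle u,f'\rangle-\langle u,f\rangle$ has cost at most $8(k-1)$. We may assume that $f\ne f'$. Since $k$ is invertible in $\F_q$, we can define $g=(f'-f)/k$. Since $m\ge3$, there is a functional $g'$ that vanishes at $u$ and is linearly independent of $g$. For integers $i,j$, let
\begin{align}
\Delta_{i,j}=\langle u,f+(i+1)g+jg'\rangle-\langle u,f+ig+jg'\rangle .
\end{align}
If $i=0$ in $\F_q$, then $\Delta_{i,0}=\Delta_{0,0}$. Otherwise, Step~1 applied to the triple $(f+ig,\,g,\,ig')$ shows that $\Delta_{i,i}-\Delta_{i,0}$ has cost at most~4. Applied to $(f,\,g,\,i(g+g'))$, it shows the same for $\Delta_{i,i}-\Delta_{0,0}$. In either case, $\Delta_{i,0}-\Delta_{0,0}$ has cost at most~8. Since $k\Delta_{0,0}=0$, the claim follows from
\begin{align}
\langle u,f'\rangle-\langle u,f\rangle=\sum_{i=0}^{k-1}\Delta_{i,0}=\sum_{i=1}^{k-1}(\Delta_{i,0}-\Delta_{0,0}).
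\end{align}
Transposition maps frames to frames and exchanges the roles of vectors and functionals. Thus $\langle u',f\rangle-\langle u,f\rangle$ also has cost at most $8(k-1)$ whenever $f(u)=f(u')=1$.

{\em Step 3.} Let $u_1,\ldots,u_m$ be a basis with dual basis $f_1,\ldots,f_m$, let $\set{F}$ be the corresponding frame, and let $f=f_1+\cdots+f_m$. By Step~2, each element
\begin{align}
\langle u_i,f_i\rangle-\langle u_1,f\rangle=\bigl(\langle u_i,f_i\rangle-\langle u_i,f\rangle\bigr)+\bigl(\langle u_i,f\rangle-\langle u_1,f\rangle\bigr)
\end{align}
has cost at most $16(k-1)$. Since $k\mid m$, we have $m\langle u_1,f\rangle=0$, and so
\begin{align}
\omega=z(\set{F})-\sum_{i=1}^m\bigl(\langle u_i,f_i\rangle-\langle u_1,f\rangle\bigr)
\end{align}
has cost at most $16m(k-1)+1$.
\end{proof}

The next lemma turns a balanced list into codes, and it adapts two known ideas. Its first step follows the use of Kochen--Specker sets in zero-error coding \cite{CubittLMW10} (see also \cite{AcinDRSW17}). Its second step is the pairing argument of Alon \cite{Alon98} for disjoint unions, which also underlies the inequalities in \cite[Section~7]{LaviS26} and the rational capacities in \cite[Section~13]{ChenCLMZ26}.

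\begin{lemma}\label{lemma:codes}
Suppose that there is a $k$-balanced list of $n_0\ge1$ frames in dimension $m$, and let $c=\lceil n_0/(km)\rceil$. If $n\equiv n_0\pmod k$ and $n\ge n_0+ckm$, then
\begin{align}
\alpha\bigl(\CS{n}{k}^{\,d}\bigr)\ge\frac12\Bigl(\frac nk\Bigr)^d,\qquad\forall\,d\in\N .
\end{align}
\end{lemma}
\begin{proof}
Let $\set{F}_1,\ldots,\set{F}_{n_0}$ be the list. It is nonempty and $k$-balanced, so $n_0\ge k$. Let $\Gr{A}=\CS{n_0}{k}$ and $\Gr{B}=\CS{m}{1}$.

For every idempotent $P$ in the list, partition the set $\{j:P\in\set{F}_j\}$ into $k$-subsets. For each such subset $T$, form the vertex $(D_T,P)$ of $\Gr{A}\boxtimes\Gr{B}$, where $D_T$ is the diagonal idempotent with support $T$. This gives $mn_0/k$ vertices. Consider two of them, $(D_T,P)$ and $(D_{T'},P')$. If $T$ and $T'$ are disjoint, then $D_T$ and $D_{T'}$ are orthogonal. If $j\in T\cap T'$, then $P$ and $P'$ are distinct members of $\set{F}_j$, so they are orthogonal. The vertices therefore form an independent set. Letting $\Gr{H}=c\Gr{B}$, $\xi=n_0/k$, and $\eta=cm$, we obtain
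\begin{align}\label{eq:activation}
\alpha(\Gr{H})=\eta,\qquad\alpha(\Gr{A}\boxtimes\Gr{H})\ge\xi\eta,\qquad\xi\le\eta .
\end{align}

For $0\le j\le d/2$, we have $\Gr{A}^j\boxtimes\Gr{H}^{d-j}\cong(\Gr{A}\boxtimes\Gr{H})^j\boxtimes\Gr{H}^{d-2j}$. By \eqref{eq:activation}, the independence number of this graph is at least $\xi^j\eta^{d-j}$. Hence, for all $d\ge0$,
\begin{align}\label{eq:half}
\alpha\bigl((\Gr{A}+\Gr{H})^d\bigr)\ge\sum_{0\le j\le d/2}\binom dj\xi^j\eta^{d-j}\ge\frac12(\xi+\eta)^d .
\end{align}
The last inequality holds because, for $j\le d/2$ and $\xi\le\eta$, the $j$th term of the binomial expansion is at least as large as the $(d-j)$th term.

Finally, let $s=(n-n_0-ckm)/k$, which is a nonnegative integer. Decompose $\F_q^n$ into one summand of dimension $n_0$, $c$ summands of dimension $km$, and $s$ summands of dimension $k$. Place the idempotents of $\Gr{A}$ on the first summand, the idempotents $P\otimes\mathbf{I}_k$ for the vertices $P$ of $\Gr{B}$ on each of the next $c$ summands, and the identity $\mathbf{I}_k$ on each of the last $s$ summands. All of these have rank $k$, and idempotents on different summands are orthogonal. Thus $\Gr{A}+\Gr{H}+s\Gr{K}_1\le\CS{n}{k}$, and \eqref{eq:half} gives
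\begin{align*}
\alpha\bigl(\CS{n}{k}^{\,d}\bigr)\ge\sum_{j=0}^d\binom dj s^{d-j}\,\alpha\bigl((\Gr{A}+\Gr{H})^j\bigr)\ge\frac12(\xi+\eta+s)^d=\frac12\Bigl(\frac nk\Bigr)^d .
\end{align*}
\end{proof}

\begin{theorem}\label{theorem:split}
Let $q$ be a prime power, let $n,k\in\N$, and let $k_0$ be the denominator of $n/k$ in lowest terms. If $k_0$ is coprime to $q$ and $n/k\ge32k_0^2$, then
\begin{align}\label{eq:split powers}
\frac12\Bigl(\frac nk\Bigr)^d\le\alpha\bigl(\CS{n}{k}^{\,d}\bigr)\le\Bigl(\frac nk\Bigr)^d,\qquad\forall\,d\in\N,
\end{align}
and consequently
\begin{align}
\Theta\bigl(\CS{n}{k}\bigr)=\frac nk .
\end{align}
\end{theorem}
\begin{proof}
Lemma~\ref{lemma:rank} gives the upper bound, and it also settles the case $k_0=1$. If $g=\gcd(n,k)$, then the map $P\mapsto P\otimes\mathbf{I}_g$ shows that $\CS{n/g}{k/g}\le\CS{n}{k}$. For the lower bound, we may therefore assume that $k=k_0\ge2$, so that $k\nmid n$ and $n\ge32k^3$.

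Let $m$ and $n_0$ be given by Lemma~\ref{lemma:balanced}. Since $k\nmid n$, we have $n_0\ge1$. With $c$ as in Lemma~\ref{lemma:codes},
\begin{align}
n_0+ckm\le2n_0+km\le32m(k-1)^2+2(k-1)+km .
\end{align}
The right-hand side equals $138$ if $k=2$, and it equals $32k^3-63k^2+34k-2$ if $k\ge3$. In both cases it is at most $32k^3\le n$, so Lemma~\ref{lemma:codes} proves the lower bound in \eqref{eq:split powers}. The value of the capacity follows by taking $d$th roots and letting $d\to\infty$.
\end{proof}

For $k=2$, a known list gives a smaller threshold.

\begin{example}\label{example:cabello}
Cabello, Estebaranz, and Garc\'{i}a-Alcaine \cite{CabelloEG96} give nine orthogonal bases of $\mathbb{R}^4$ that are formed from 18 vectors in $\{0,\pm1\}^4$, each vector lying in exactly two of the bases. The squared lengths of the vectors are 1, 2, and 4. For odd $q$, the idempotents $\mathbf{v}\mathbf{v}^{\mathrm T}/(\mathbf{v}^{\mathrm T}\mathbf{v})$ are thus defined over $\F_q$, and they form a $2$-balanced list with $n_0=9$ and $m=4$. By Lemmas~\ref{lemma:rank} and~\ref{lemma:codes},
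\begin{align}
\Theta\bigl(\CS{n}{2}\bigr)=\frac n2\qquad\text{for all odd $q$ and all $n\ge25$.}
\end{align}
\end{example}

\begin{remark}\label{remark:modular}
Lemma~\ref{lemma:balanced} fails without the coprimality assumption. Every frame sums to $\mathbf{I}_m$. If the characteristic of $\F_q$ divides $k$, then summing over a $k$-balanced list gives $n_0\mathbf{I}_m=0$, so the characteristic also divides $n_0$.
\end{remark}

\section{Vertex-transitive graphs whose capacity is not attained}\label{section:unattained}

The tadpole graphs of \cite{LaviS26} show that connectivity does not force the capacity to be attained. Theorem~\ref{theorem:split} shows that vertex-transitivity does not force it either.

\begin{theorem}\label{theorem:transitive}
Let $x$ be a rational number whose denominator in lowest terms is $k_0\ge2$, and suppose that $x\ge32k_0^2$. Then there is a connected vertex-transitive graph whose Shannon capacity equals $x$ and is not attained at any finite length.
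\end{theorem}
\begin{proof}
Write $x=n/k_0$, choose a prime $q$ that does not divide $k_0$, and let $\Gr{G}=\CS{n}{k_0}$. By Theorem~\ref{theorem:split}, $\Theta(\Gr{G})=x$. For every $d\in\N$, the number $x^d$ is not an integer, so it differs from $\alpha(\Gr{G}^d)$.

Conjugation by $\mathrm{GL}_n(\F_q)$ preserves orthogonality and is transitive on the idempotents of rank $k_0$, so $\Gr{G}$ is vertex-transitive. Two idempotents whose images share a nonzero vector are not orthogonal, so they are equal or adjacent in $\Gr{G}$. Since $k_0\ge2$, for any two $k_0$-subspaces there is a $k_0$-subspace that shares a nonzero vector with each. Hence, $\Gr{G}$ is connected.
\end{proof}

These graphs are large. If an irrational capacity is allowed, then there is a small example, whose capacity coincides with that of the tadpole graph $\mathrm{T}(5,2)$ in \cite{LaviS26}.

\begin{example}\label{example:icosahedron}
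Let $\Gr{I}$ be the graph of the icosahedron. It has 12 vertices, it is 5-regular, vertex-transitive, and edge-transitive, and its least eigenvalue is $-\sqrt5$. By \cite[Theorems~8 and~9]{Lovasz79}, a graph that is both vertex- and edge-transitive, with extreme eigenvalues $\lambda_{\max}>0>\lambda_{\min}$, has a complement with $\vartheta$-value $1-\lambda_{\max}/\lambda_{\min}$. Hence,
\begin{align}
\Theta(\overline{\Gr{I}})\le\vartheta(\overline{\Gr{I}})=1+\sqrt5 .
\end{align}
A vertex of $\Gr{I}$ together with its five neighbors induces $\Gr{K}_1+\Gr{C}_5$ in $\overline{\Gr{I}}$. The capacity is superadditive under disjoint unions and $\Theta(\Gr{C}_5)\ge\sqrt5$ \cite{Shannon56}, so $\Theta(\overline{\Gr{I}})=1+\sqrt5$. All positive integer powers of this number are irrational. The capacity of the vertex-transitive graph $\overline{\Gr{I}}$ is therefore unattained.
\end{example}

\section{Outlook}\label{section:outlook}

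The following questions are left open.
\begin{enumerate}
\item Theorem~\ref{theorem:q-kneser} determines the capacity of $\CK{n}{k}$ only up to an error that tends to zero. {\em Is the capacity equal to $\tau$ for some $n>2k$ with $k\nmid n$?} By Lemma~\ref{lemma:packing}, an error of order $1/d$ requires codes of length at least of order $d$. The condition $t^{d-1}\mid b$ restricts our construction to lengths $d=O(n)$.
\item {\em Does Theorem~\ref{theorem:split} remain true if the characteristic of $\F_q$ divides $k_0$?} Remark~\ref{remark:modular} shows that balanced lists of frames cannot decide this. A negative answer would show that the complement of some classical Kneser graph has capacity strictly below $n/k$, which is its $\vartheta$-value. In the coprime case, it would be of interest to find the least admissible value of $n/k$.
\item Theorem~\ref{theorem:tails} does not use any linear structure. It is natural to look for tailed partitions in other packing problems with divisibility conditions, such as the packing of edge-disjoint cliques in a complete graph.
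\end{enumerate}

\end{document}
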